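# Nearly Bayes-Optimal Transport Model Reuse for Conditionally Independent Features That Drift and Are Reshuffled

Claude

*Autonomous unpublished manuscript*

## Abstract

Transport model reuse carries a linear classifier through a data stream by multiplying it with entropic optimal transport plans between feature marginals. We ask how much such a chain loses against the best possible tracker. We study $d$ features that are independent given the class and follow a fixed exponential family with weights of size $O(d^{-1/2})$. The weights drift by known finite Markov chains, and before each batch the features are reshuffled by a hidden permutation drawn from the Gibbs law of the transport cost. The benchmark is the exact Bayes predictor given the plans and all past labeled examples.

Suppose that the largest entry in every plan row is at most $1/m$ or at least $1-1/m$. With $l$ labels per batch, a polynomial-time filter that chains the plans has average excess cross-entropy
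$$O\Big(\frac{d\log m}{ml}+\frac1{\log m}+\frac1{\sqrt d}\Big).$$
The bound is independent of the numbers of batches and classes, and needs no mixing assumption. For arbitrary plans we obtain $d/l+O(d^{-1/2})$. The conditions are nearly necessary. The filter can fail when $l=o(d/m)$. Under the noisy 3-XOR hypothesis, every polynomial-time learner can fail when $m$ and $l/d$ are bounded. The main tool is a Brascamp–Lieb inequality for Gibbs permutations with an asymptotically sharp exponent.

## 1. Introduction

A classifier deployed on a stream meets a distribution that keeps changing, and few of the new examples have labels. Model reuse responds by starting each batch from the previous model. In Distribution Adaptable Learning (DAL), Xu et al. [1], building on Ye et al. [2], encode the marginal distribution of each feature. They compute an entropic transport plan $T_t$ between the old and new features, and move the weights by $W\mapsto T_tW$. Throughout, we scale plans to be doubly stochastic.

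The bounds in [1] depend on the risk of the transported model or on the length of the learned trajectory, and neither quantity is controlled. The underlying question therefore remains: *can a chain of feature transports track the distribution as well as it can be tracked?*

There is reason for doubt. A plan only approximates the one-feature probabilities of a hidden matching. It discards all dependence between features, and it does so again in every batch. The exact Bayes predictor instead keeps a posterior over exponentially many configurations.

Standard techniques do not settle the question. A regret bound against the true permutations pays for their description length. If each feature has $m$ plausible predecessors, such a bound requires $l\gg d\log m$ labels per batch. Analyses of factored filters compare with the Bayes filter directly, but rely on mixing or weak interaction.

We answer the question for conditionally independent features with small weights, known drift kernels and Gibbs-distributed reshuffling. Our contributions are as follows.

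- **Optimal tracking.** A filter built on the DAL transport step asymptotically matches the Bayes predictor in average cross-entropy and classification error, over any horizon. For arbitrary plans, $l\gg d$ suffices. If every plan row is nearly deterministic or spread over $m\to\infty$ candidates, $l\gg d\log m/m$ suffices (Theorem 1).
- **An inequality for permanents.** A Gibbs permutation with such a plan satisfies a product inequality with exponent about $1+1/\log m$ (Theorem 2). The inequality survives transport, drift and conditioning on labels, which is why the average error does not grow with time (Theorem 3).
- **Limits.** The label rate $d/m$ is necessary for this filter (Theorem 4). If $m$ and $l/d$ are both bounded, optimal tracking is computationally hard under the noisy 3-XOR hypothesis (Theorem 5).

Section 2 defines the problem and the filter. Section 3 gives the analysis, and Section 4 gives special cases. Section 5 discusses related work, and Section 6 concludes.

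## 2. The Tracking Problem

### 2.1 Notations and Problem Setting

There are $d$ features, $C$ classes and $K$ batches. Batch $t$ has $l_t\ge0$ labeled examples. Put $N=\sum_tl_t\ge1$ and $l=N/K$. Logarithms are natural.

**Data.** Fix class probabilities $\rho$ and a probability measure $\nu$ on $\mathbb R$ with variance one. Let
$$A(w)=\log\int e^{wx}\,\nu(dx),\qquad f_w(x)=e^{wx-A(w)}.$$
For $W\in\mathbb R^{d\times C}$, the distribution $Q_W$ draws $y\sim\rho$ and then independent features $x_i$ with $\nu$-densities $f_{W_{iy}}$. This includes Gaussian, Bernoulli and Poisson features. The Bayes classifier of $Q_W$ is linear:
$$g_W(c\mid x)\propto\rho_c\exp\Big(\sum_iW_{ic}x_i-\sum_iA(W_{ic})\Big).$$

The possible weight vectors of a feature are the rows of a dictionary $V\in[-b,b]^{J\times C}$. We assume that $b\le1/6$, that $A$ is finite on a neighborhood of $[-5b,5b]$, and that
$$\omega:=\max_{|w|\le5b}|A''(w)-1|\le1 .$$
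Write
$$\Delta^2=db^2,\qquad r=\tfrac32\omega+256b^2 .$$
Our main regime has $\nu$ and $\Delta$ fixed, so that many weak features together carry a signal of constant size. Then $r=O(d^{-1/2})$.

**Evolution.** In batch $t$, position $i$ has a hidden state $\xi_t(i)\in[J]$. Row $i$ of the true model $W_t$ is row $\xi_t(i)$ of $V$. The initial states are independent, with laws given by the rows of a stochastic matrix $S_0$. A known source model corresponds to point masses.

Each batch comes with a doubly stochastic $d\times d$ plan $T_t$ and a $J\times J$ Markov kernel $P_t$. Independently of the past, a permutation $\pi_t$ is drawn from $q_{T_t}$, where
$$q_T(\pi)=\frac{\prod_iT_{i\pi(i)}}{\operatorname{per}T}.\tag{1}$$
Position $i$ receives the feature that was at position $\pi_t(i)$. The states then drift independently:
$$\xi_t(i)\sim P_t\big(\xi_{t-1}(\pi_t(i)),\,\cdot\,\big).$$
Given the hidden path, the examples are independent, and those in batch $t$ have law $Q_{W_t}$. Pure reshuffling of a source model is the case $J=d$, $V=W_0$ and $S_0=P_t=I$.

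**Benchmark.** Number the examples $n=1,\dots,N$. Each label is predicted before it is revealed. Let $g_n^*(\cdot\mid x_n)$ be the true conditional law of $y_n$ given $x_n$ and all earlier examples. It is optimal among all learners that know the model and the plans and see this stream, whatever their memory or running time. The *excess risk* of predictors $\hat g_n$ is
$$\mathcal R=\frac1N\sum_{n=1}^N\mathbb E\log\frac{g_n^*(y_n\mid x_n)}{\hat g_n(y_n\mid x_n)} .$$
Unlabeled data enter this comparison only through the plans.

### 2.2 Transport Model Reuse

For a cost matrix $(c_{ij})$, the entropic plan minimizes $\sum T_{ij}c_{ij}+\alpha\sum T_{ij}\log T_{ij}$ over doubly stochastic matrices. It is a row and column rescaling of $(e^{-c_{ij}/\alpha})$. Hence (1) is the Gibbs law
$$q_T(\pi)\propto\exp\Big(-\sum_ic_{i\pi(i)}/\alpha\Big).$$

This law arises naturally from marginal encodings. Suppose that each raw feature has an observed encoding, such as its location and log-scale, which is removed when the feature is standardized. Let the encodings take independent Gaussian steps of variance $\alpha/2$ per coordinate, independently of the weights, and let the feature order be reshuffled uniformly. By Bayes' rule, given all encodings, the $\pi_t$ are independent with law (1). The cost is the squared distance between encodings, as in [1].

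### 2.3 The Transport Filter

The filter stores a row-stochastic $d\times J$ matrix $S$ and has one parameter $p\in[1,2]$.

**Algorithm 1.** Start from $S=S_0$. In batch $t$:

1. **Transport.** Set $S\leftarrow T_tSP_t$.
2. For each example $(x,y)$:
   - **Predict** with $g_{\hat W}$, where $\hat W=SV$.
   - **Reweight.** Set $S_{ik}\leftarrow S_{ik}\,f_{V_{ky}}(x_i)^p$ and normalize each row.

When $P_t=I$, the first step is exactly the DAL reuse step $\hat W\leftarrow T_t\hat W$. The label step differs from the regularized fit in [1]. Given the plan, a transport costs $O(d^2J+dJ^2)$ operations, and an example costs $O(dJC)$. No example is stored.

## 3. Theoretical Analysis

We need three known lemmas.

**Lemma 1 (Schrijver–Gurvits bound [3, 4]).** *If $T$ is doubly stochastic, then*
$$\log\operatorname{per}T\ge-\sum_is_i,\qquad s_i:=-\sum_j(1-T_{ij})\log(1-T_{ij}).$$

Since $-(1-z)\log(1-z)\le z$, we have $s_i\le1$.

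Define $h(z)=z\log(1/z)/(1-z)$. It increases from $h(0)=0$ to $h(1)=1$.

**Lemma 2 (Random-order entropy bound; cf. [5–7]).** *A random permutation with marginals $B_{ij}=\Pr(\pi(i)=j)$ has entropy*
$$H(\pi)\le\sum_{i,j}B_{ij}\big[\log(1/B_{ij})+h(B_{ij})\big]-d .$$

**Proof of Lemma 2.** Take independent uniform variables $U_i\in[0,1]$ and reveal the values $\pi(i)$ in decreasing order of $U_i$. Let $Z_i$ be the sum of $B_{ij}$ over the columns $j$ still unused when row $i$ is reached. Bound each conditional entropy by the cross-entropy against $B_{ij}/Z_i$. This gives
$$H(\pi)\le\sum_i\mathbb E\log(Z_i/B_{i\pi(i)}).$$
Given $\pi$ and $U_i=u$, the mean of $Z_i$ is $z+u(1-z)$, where $z=B_{i\pi(i)}$. Apply Jensen's inequality and $\int_0^1\log(z+u(1-z))\,du=h(z)-1$. ∎

**Lemma 3 (Donsker–Varadhan inequality).** *For probability measures $P,Q$ and $F\ge0$,*
$$\mathbb E_P\log F\le \mathrm{KL}(P\|Q)+\log\mathbb E_QF.$$

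### 3.1 Generalization Ability of the Transport Filter

Fix $m\ge21$ and put
$$p_m=1+\frac1{\log m-2}\in(1,2],\qquad\varepsilon_m=\frac{3\log m}m .$$
Call a plan row *diffuse* if its largest entry is at most $1/m$, *decided* if that entry is at least $1-1/m$, and *intermediate* otherwise.

**Theorem 1.** *In the setting of Section 2.1, Algorithm 1 satisfies $\mathcal R\le\mathcal E$ in each of the following cases.*

*(a) With $p=1$ and arbitrary plans,*
$$\mathcal E=\frac dl+\Delta^2r .$$

*(b) With $p=p_m$, if the plans have on average $\kappa$ intermediate rows,*
$$\mathcal E=\frac{3d\log m}{ml}+\frac\kappa l+\frac{\Delta^2}{2(\log m-2)}+\Delta^2r .$$

*In both cases, the average classification error exceeds that of the Bayes predictor by at most $\sqrt{2\mathcal E}$.*

Part (b) applies even when the correspondence is far from identifiable. If all rows are diffuse, Lemma 1 gives $q_T(\pi)\le(e/m)^d$, so each permutation has entropy at least $d(\log m-1)$. One example carries at most $\max_W\mathrm{KL}(Q_W\|Q_0)\le\Delta^2$ nats about the path.

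We derive Theorem 1 from the next two results. Let $\Lambda_p(T)$ be the smallest number such that, for all nonnegative $d\times d$ matrices $M$,
$$\mathbb E_{\pi\sim q_T}\prod_iM_{i\pi(i)}\le e^{\Lambda_p(T)}\prod_i\Big(\sum_jT_{ij}M_{ij}^p\Big)^{1/p}.\tag{2}$$

**Theorem 2.** *For every doubly stochastic $T$, we have $\Lambda_1(T)\le-\log\operatorname{per}T\le d$. If $T$ has $\kappa$ intermediate rows, then*
$$\Lambda_{p_m}(T)\le\kappa+d\,\varepsilon_m .$$

The exponent is asymptotically sharp. Let $T$ be block diagonal with uniform $m\times m$ blocks, and take $M=I$ in (2). Then
$$\frac{\Lambda_p(T)}d\ge\frac{\log m}p-\frac{\log m!}m=1-\Big(1-\frac1p\Big)\log m-O\Big(\frac{\log m}m\Big).$$
Thus $\Lambda_p(T)=o(d)$ requires $p-1\ge(1-o(1))/\log m$.

**Proof of Theorem 2.** The first claim follows from $\sum_\pi\prod_iT_{i\pi(i)}M_{i\pi(i)}\le\prod_i\sum_jT_{ij}M_{ij}$ and Lemma 1. For the second, we may assume that the left side of (2) is positive.

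**Step 1: Reducing to single rows.** Let $\mu(\pi)\propto\prod_iT_{i\pi(i)}M_{i\pi(i)}$, and let $B$ be its matrix of marginals. By the definition of $\mu$,
$$\log\mathbb E_{q_T}\prod_iM_{i\pi(i)}=H(\mu)+\sum_{i,j}B_{ij}\log(T_{ij}M_{ij})-\log\operatorname{per}T .$$
By Lemmas 1 and 2, this is at most $\sum_i\Gamma_i$, where
$$\Gamma_i=\sum_jB_{ij}\Big[\log\frac{T_{ij}M_{ij}}{B_{ij}}+h(B_{ij})\Big]-1+s_i .\tag{3}$$
Write $B_i,T_i$ for the rows. Lemma 3 with $F(j)=M_{ij}^p$ gives
$$\Gamma_i\le\frac1p\log\sum_jT_{ij}M_{ij}^p+\lambda_i,$$
where
$$\lambda_i=\sum_jB_{ij}h(B_{ij})-\Big(1-\frac1p\Big)\mathrm{KL}(B_i\|T_i)-1+s_i .$$

**Step 2: Intermediate and decided rows.** Since $h\le1$, we always have $\lambda_i\le s_i\le1$. If the largest entry of $T_i$ is $1-\delta$ with $\delta\le1/m$, then
$$s_i\le\delta\log(1/\delta)+\delta\le\varepsilon_m .$$

**Step 3: Diffuse rows.** Put $v_0=\log m-1$, so that $1-1/p_m=1/v_0$. The function
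$$h(e^{-v})=\frac v{e^v-1}=\frac v2\coth\frac v2-\frac v2$$
is convex and decreasing, and equals one at $v=0$. It is therefore at most $(1-v/v_0)_++h(e^{-v_0})$ for all $v\ge0$. Moreover,
$$h(e^{-v_0})=\frac{e(\log m-1)}{m-e}\le\frac{e\log m}m\le\varepsilon_m .$$
Substituting $z=e^{-v}$ gives
$$h(z)\le\frac{(\log(mz)-1)_+}{v_0}+\varepsilon_m .\tag{4}$$

Each term $B_{ij}\log(B_{ij}/T_{ij})-B_{ij}+T_{ij}$ is nonnegative. In a diffuse row, it is also at least $B_{ij}(\log(mB_{ij})-1)$. Summing over $j$,
$$\mathrm{KL}(B_i\|T_i)\ge\sum_jB_{ij}(\log(mB_{ij})-1)_+ .$$
Together with (4) and $s_i\le1$, this gives $\lambda_i\le\varepsilon_m$. Summing over the rows proves the theorem. ∎

We next bound the risk along the entire trajectory, allowing two kinds of misspecification. The true law of the path $(\xi_0,\pi_1,\xi_1,\dots)$ may have KL divergence $D$ from the law in Section 2.1. Given the path, the examples are still independent, but those in batch $t$ may have any law $\mathcal D_t$ with $\mathbb E\,\mathrm{KL}(\mathcal D_t\|Q_{W_t})\le\tau$. The benchmark $g_n^*$ is the Bayes predictor for the true process.

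**Theorem 3.** *For every $p\in[1,2]$, Algorithm 1 satisfies*
$$\mathcal R\le\frac{D+\sum_t\Lambda_p(T_t)}N+\Delta^2\Big(\frac{p-1}2+r\Big)+2\tau .$$

**Proof of Theorem 3.**

**Step 1: An invariant of the filter.** Fix a data sequence. Let $u(\xi)$ be the unnormalized posterior under the model of Section 2.1, that is, the joint density of the current state $\xi$ and the examples seen so far. Densities of examples are taken with respect to $\nu^{\otimes d}\otimes\rho$. We maintain a number $c$ such that, for every nonnegative $d\times J$ matrix $M$,
$$\sum_\xi u(\xi)\prod_iM_{i\xi(i)}\le c\prod_i\Big(\sum_kS_{ik}M_{ik}^p\Big)^{1/p}.\tag{5}$$
Initially (5) holds with $c=1$, by independence and Jensen's inequality.

Consider a transport step with plan $T$ and kernel $P$. Put $M'_{ik}=\sum_{k'}P_{kk'}M_{ik'}$. The new left side of (5) is
$$\mathbb E_\pi\sum_\xi u(\xi)\prod_iM'_{i,\xi(\pi(i))}.$$
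Apply (5) for each fixed $\pi$, and use $(M'_{ik})^p\le\sum_{k'}P_{kk'}M_{ik'}^p$. The result is at most
$$c\,\mathbb E_\pi\prod_i\tilde M_{i\pi(i)},\qquad\text{where }\ \tilde M_{ij}^p=\sum_k(SP)_{jk}M_{ik}^p .$$
By (2), the invariant holds for $TSP$, with $c$ multiplied by $e^{\Lambda_p(T)}$.

Now consider an example $(x,y)$, and put $L_{ik}=f_{V_{ky}}(x_i)$. The function $u(\xi)$ is multiplied by $\prod_iL_{i\xi(i)}$. Apply (5) to the matrix $(L_{ik}M_{ik})$. The invariant then holds for the reweighted $S$, with $c$ multiplied by $\prod_i(\sum_kS_{ik}L_{ik}^p)^{1/p}$.

Let $\bar Q$ be the density of the whole stream under the model. Let $S^n$ and $\hat W^n$ be the values of the filter just before example $n$. Then $\hat Q=\prod_nQ_{\hat W^n}(x_n,y_n)$ is also a probability density. Taking all entries of $M$ equal to one at the end of the stream, we obtain
$$\log\frac{\bar Q}{\hat Q}\le\sum_t\Lambda_p(T_t)+\frac1p\sum_n\log F_n,\qquad
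F_n=\prod_i\sum_kS^n_{ik}\bigg(\frac{f_{V_{ky_n}}(x_{n,i})}{f_{\hat W^n_{iy_n}}(x_{n,i})}\bigg)^p .\tag{6}$$

**Step 2: Bounding $F_n$.** Condition on the hidden path, the earlier examples and $y_n=y$. Let $t$ be the batch of example $n$. Fix $i$ and abbreviate
$$w=(W_t)_{iy},\qquad\hat w=\hat W^n_{iy},\qquad\delta_k=V_{ky}-\hat w .$$
Then $|\delta_k|\le2b$, $\sum_kS^n_{ik}\delta_k=0$ and $\sum_kS^n_{ik}\delta_k^2\le b^2$.

Under $Q_{W_t}(\cdot\mid y)$, the factors of $F_n$ are independent. The $i$-th has mean $\sum_kS^n_{ik}e^{a_k}$, where
$$a_k=A(w+p\delta_k)-A(w)-p\,[A(\hat w+\delta_k)-A(\hat w)] .$$
By Taylor's theorem, for some $z_k,z_k'\in[-5b,5b]$,
$$a_k=p\delta_k[A'(w)-A'(\hat w)]+\tfrac12\delta_k^2\,[p^2A''(z_k)-pA''(z_k')] .$$
On this interval $0\le A''\le2$, so $|a_k|\le16b|\delta_k|\le32b^2\le1$. Hence $e^{a_k}\le1+a_k+a_k^2$. The term linear in $\delta_k$ averages to zero, and therefore
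$$\frac1p\log\sum_kS^n_{ik}e^{a_k}\le b^2\Big[\frac{p(1+\omega)-(1-\omega)}2+256b^2\Big]\le b^2\Big(\frac{p-1}2+r\Big).$$
Sum over $i$, and use Lemma 3 to pass from $Q_{W_t}(\cdot\mid y)$ to $\mathcal D_t(\cdot\mid y)$. This gives
$$\frac1p\,\mathbb E\log F_n\le\tau+\Delta^2\Big(\frac{p-1}2+r\Big).\tag{7}$$

**Step 3: Passing to label prediction.** Let $\mathbb P$ be the true law of the stream. The chain rule and data processing give $\mathrm{KL}(\mathbb P\|\bar Q)\le D+N\tau$. Expand $\mathrm{KL}(\mathbb P\|\hat Q)$ by the chain rule in the order $x_1,y_1,x_2,y_2,\dots$. The label terms sum to $N\mathcal R$, and the other terms are nonnegative. Thus
$$N\mathcal R\le \mathrm{KL}(\mathbb P\|\hat Q)=\mathrm{KL}(\mathbb P\|\bar Q)+\mathbb E\log\frac{\bar Q}{\hat Q}.$$
Substituting (6) and (7) completes the proof. ∎

**Proof of Theorem 1.** Combine Theorems 2 and 3 with $D=\tau=0$. For classification, predicting the most probable class under $\hat g_n$ has conditional excess error at most $\|g_n^*(\cdot\mid x_n)-\hat g_n(\cdot\mid x_n)\|_1$. Pinsker's and Jensen's inequalities bound the average of this quantity by $\sqrt{2\mathcal R}$. ∎

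Theorem 3 also covers a fixed sequence of permutations. Take pure reshuffling, $p=1$ and $\tau=0$. Then $D=-\sum_t\log q_{T_t}(\pi_t)$, the permanents cancel, and
$$\mathcal R\le\frac1N\sum_t\sum_i\log\frac1{(T_t)_{i\pi_t(i)}}+\Delta^2r .\tag{8}$$
Here the benchmark knows every $W_t$. This is a description-length bound of the familiar kind [8, 9]. For diffuse plans its first term is at least $d\log m/l$. Theorem 1(b) needs fewer labels, by a factor of order $m$, to match the best learner that does not know the path.

### 3.2 Discussion

Theorem 1 asks for enough labels and, when $l=O(d)$, for large $m$. We examine both requirements. In this subsection $\nu$ is standard Gaussian, $P_t=I$, and there are two equally likely classes $y=\pm1$ with means $\pm w_t$.

#### 3.2.1 The Label Rate Is Sharp up to a Logarithm

**Theorem 4.** *Let $d\to\infty$, with $m$ an integer and $2m\mid d$. Suppose that every batch has $l=o(d/m)$ labels. There are instances with $\Delta=1$ and all plan entries at most $1/m$ on which Algorithm 1 has $\mathcal R\ge c_0-o(1)$ for every $p\in[1,2]$. Here $c_0>0$ is an absolute constant.*

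The reason is that an entropic plan can leak mass between two groups much faster than the permutation does. For the permutation, every crossing must be balanced by a crossing in the other direction.

**Proof of Theorem 4.** Choose $\theta$ and $K$ with
$$l/d\ll\theta\ll1/m,\qquad1/\theta\ll K\ll1/(m\theta^2).$$
Split the positions into components, each consisting of two blocks of size $m$. The source weights are $d^{-1/2}$ in one block and $-d^{-1/2}$ in the other. Every plan has entries $(1-\theta)/m$ within a block, $\theta/m$ between the two blocks of a component, and zero elsewhere.

**Step 1: The source classifier stays accurate.** Under (1), the probability that $j$ features cross in each direction within a component is proportional to $\binom mj^2(\theta/(1-\theta))^{2j}$. Since $m\theta\to0$, the mean of $j$ is $O(m^2\theta^2)$. The expected fraction of features that ever change block is thus $O(Km\theta^2)=o(1)$.

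It follows that $\langle w_0,w_t\rangle\to1$ in probability, uniformly in $t\le K$. The unchanged source classifier therefore has cross-entropy $\log2-c_0+o(1)$, where $c_0>0$ is the mutual information between $y$ and $y+\mathcal N(0,1)$. The Bayes predictor does at least as well.

**Step 2: The filter forgets.** Write the weights of the filter as $\hat w=u/\sqrt d$ with $u\in[-1,1]^d$. Let $Z$ be the orthogonal projection that subtracts the mean on each component. On the range of $Z$, the plan has eigenvalues $0$ and $1-2\theta$. A transport therefore multiplies $\|Zu\|^2$ by at most $1-2\theta$.

A label replaces $u_i$ by $\tanh(\operatorname{artanh}u_i+z_i)$, where $z_i=pyx_i/\sqrt d$. The increment $\zeta_i$ satisfies
$$|\zeta_i|\le|z_i|,\qquad|\zeta_i-(1-u_i^2)z_i|\le z_i^2 .$$
Given the path and the past, $|\mathbb Ez_i|\le2/d$ and $\mathbb Ez_i^2\le8/d$. Hence $\|\mathbb E\zeta\|_1\le10$ and $\mathbb E\|\zeta\|^2\le8$. Since $\|Zu\|_\infty\le2$, a label increases $\mathbb E\|Zu\|^2$ by at most $48$. Throughout batch $t$, therefore,
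$$\mathbb E\|Zu\|^2\le(1-2\theta)^td+24l/\theta .$$
The average of this bound over $t\le K$ is $o(d)$.

Finally, $\log(1+e^{-2a})\ge\log2-a$ and $Zw_t=w_t$. The conditional cross-entropy of the filter is thus at least
$$\log2-\langle\hat w,w_t\rangle\ge\log2-\|Zu\|/\sqrt d .$$
Its average is at least $\log2-o(1)$. ∎

#### 3.2.2 Bounded Ambiguity Is Computationally Hard

**Noisy 3-XOR hypothesis (cf. [10, 11]).** There is $\eta\in(0,1/2)$ such that the following holds for every fixed positive integer $\beta$. Draw $R=\beta n_0$ independent uniform triples $e\in[n_0]^3$. Given the triples and signs $z_e$, no randomized polynomial-time algorithm distinguishes the following cases with nonvanishing advantage as $n_0\to\infty$.

- *Null:* the $z_e$ are independent and uniform.
- *Planted:* $z_e=\sigma_{1,e_1}\sigma_{2,e_2}\sigma_{3,e_3}$ for a uniform $\sigma\in\{\pm1\}^{3\times n_0}$, and each $z_e$ is then flipped independently with probability $\eta$.

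This tripartite form follows from the usual decision form by discarding the equations that do not respect a fixed tripartition.

**Theorem 5.** *Assume this hypothesis, and fix $m\ge1$ and $\lambda>0$. There are $\delta>0$ and a sequence of random instances with $d\to\infty$, bounded $\Delta$, four batches, and all plan entries at most $1/m$, with the following property. Given $N=\lfloor\lambda d\rfloor$ labels, all in the last batch, every polynomial-time learner has average classification error at least $\delta-o(1)$ above that of the Bayes predictor.*

**Proof of Theorem 5.** By increasing $m$, we may assume that it is an odd integer.

**Step 1: Encoding parities by plans.** Give each triple a register of eight layers, indexed by $a\in\{0,1\}^3$. Each layer has $m$ positions, so $d=8mR$. A position in layer $a$ has sign $(-1)^{a_1+a_2+a_3}$.

Each register has one marked feature, initially in layer $000$, with weight $(8m-1)b_0$. All other features have weight $-b_0$. Choose $b_0$ so that the weight vector has norm $\gamma$, a constant to be fixed below. Then $\Delta^2=(8m-1)\gamma^2$.

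For $t\le3$ and each $j\in[n_0]$, consider the registers with $e_t=j$. Follow each of their layers having $a_t=0$ by the layer obtained on setting $a_t=1$, and join all these pairs into one cycle. The plan $T_t$ sends each position uniformly to the $2m$ positions in its own layer and the next.

A permitted permutation advances the same number $f$ of features from every layer of a cycle. On a cycle of $L$ layers, $f$ has probability proportional to $\binom mf^L$. Given $f$, the advancing subsets are independent and uniform. Put $\phi_{t,j}=1-2f/m$. Since $m$ is odd, $|\phi_{t,j}|\ge1/m$. By symmetry, its sign $\sigma_{t,j}$ is uniform and independent of its magnitude.

Before batch $t$, every marked feature is in a layer with $a_t=0$. It therefore stays in its register, and after the batch $(-1)^{a_t}$ has conditional mean $\phi_{t,e_t}$. Unmarked features may change registers, but they all have the same weight.

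The plan $T_4$ acts within registers. Its entries are $(1-\eta')/(4m)$ between positions of equal sign and $\eta'/(4m)$ otherwise. Under (1), the probability that a given feature changes sign varies continuously from $0$ to $1/2$ as $\eta'$ does. Choose $\eta'$ so that this probability is $\eta$.

Given all the $\phi_{t,j}$, the final signs $\chi_e$ of the marked features are independent, with
$$\mathbb E\chi_e=(1-2\eta)\,\phi_{1,e_1}\phi_{2,e_2}\phi_{3,e_3}.\tag{9}$$
Given these signs, the marked positions are independent and uniform among the positions of the appropriate sign in their registers. Write $w=w_4$.

**Step 2: An unrestricted learner.** For $\sigma'\in\{\pm1\}^{3\times n_0}$, define a unit vector $v_{\sigma'}$ as follows. Its entry at a position of register $e$ is $d^{-1/2}\sigma'_{1,e_1}\sigma'_{2,e_2}\sigma'_{3,e_3}$ times the sign of that position. By (9) and Chebyshev's inequality, with probability $1-o(1)$,
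$$\langle v_\sigma,w\rangle=\frac\gamma{\sqrt{8m-1}}\cdot\frac1R\sum_e\chi_e\,\sigma_{1,e_1}\sigma_{2,e_2}\sigma_{3,e_3}\ge c_1\gamma-o(1),$$
where $c_1=(1-2\eta)m^{-3}(8m-1)^{-1/2}$.

After $n$ examples, the average of $yx$ is $w+G/\sqrt n$, with $G$ standard Gaussian. A union bound gives $\max_{\sigma'}|\langle v_{\sigma'},G\rangle|\le3\sqrt{n_0}$ with probability $1-o(1)$. The vector $v_{\sigma'}$ having the largest inner product with this average then satisfies
$$\langle v_{\sigma'},w\rangle\ge c_1\gamma-6\sqrt{n_0/n}-o(1).$$
Let $\Phi$ be the standard normal distribution function. The linear classifier with unit normal $v$ has error $\Phi(-\langle v,w\rangle)$. Averaging over $n$, the Bayes error is at most
$$\Phi(-c_1\gamma)+O\big((m\lambda\beta)^{-1/2}\big)+o(1).\tag{10}$$

**Step 3: A polynomial-time learner.** Given an XOR instance, build the plans and sample the magnitudes $|\phi_{t,j}|$. Obtain $\chi_e$ by multiplying $z_e$ with an independent sign of mean $\prod_t|\phi_{t,e_t}|$. Then place the marked features and simulate the stream. By (9), the planted case produces exactly the problem above.

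In the null case, the marked positions are independent and uniform. The restrictions $w_e$ of $w$ to the registers are then independent, with mean zero and $\|w_e\|^2=\gamma^2/R$. They remain independent given $n$ labeled examples. These examples carry at most $n\gamma^2/(2R)$ nats about $w_e$. By Pinsker's inequality, the posterior mean $\bar w_e$ satisfies $\mathbb E\|\bar w_e\|^2\le n\gamma^4/R^2$.

Compare the predictive law of the next $x$, given its label, with $\mathcal N(0,I)$. Let $w',w''$ be independent posterior draws. Since $\mathrm{KL}\le\log(1+\chi^2)$, the divergence is at most
$$\log\mathbb E\,e^{\langle w',w''\rangle}\le\sum_e\Big(\|\bar w_e\|^2+\frac{\gamma^4}{R^2}\Big),$$
where we used $e^a\le1+a+a^2$ in each register. For $n<N$, the expectation of the right side is at most $N\gamma^4/R\le8m\lambda\gamma^4$. By Pinsker's inequality, every learner has error at least
$$\tfrac12-2\sqrt{m\lambda}\,\gamma^2\tag{11}$$
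in the null case.

A polynomial-time learner must satisfy (11), up to $o(1)$, in the planted case as well. Otherwise, checking its prediction at a uniformly chosen time would distinguish the two cases.

As $\gamma\to0$, the quantity $\frac12-\Phi(-c_1\gamma)$ is of order $\gamma$. Choose $\gamma$ so that it exceeds $2\sqrt{m\lambda}\,\gamma^2$, and then choose $\beta$ large. The bounds (10) and (11) are then separated by a positive constant. ∎

Consider plans with entries at most $1/m$, bounded $\Delta$, and an arbitrary allocation of labels with $l/d$ bounded below. Under the hypothesis, Theorems 1 and 5 give a dichotomy for this class. Polynomial-time asymptotically optimal tracking is possible when $\max(m,l/d)\to\infty$, and impossible for fixed $m$ and $l/d$. On the possible side, the transport filter achieves it.

## 4. Framework Implementations

### 4.1 Two Illustrations

**A. Kernel mean encodings.** For a kernel with values in $[0,1]$, the cost in [1] lies in $[0,2]$. Write the plan as $T_{ij}=a_ie^{-c_{ij}/\alpha}a'_j$. The row constraints give $a_i/a_{i'}\le e^{2/\alpha}$, and hence $T_{ij}\le e^{4/\alpha}T_{i'j}$. Summing over $i'$ gives $T_{ij}\le e^{4/\alpha}/d$.

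All rows are therefore diffuse with $m=de^{-4/\alpha}$. In the model of Section 2.1, with $\alpha$, $\nu$ and $\Delta$ fixed,
$$\mathcal R=O\Big(\frac{\log d}l+\frac1{\log d}\Big).$$
In this case $l\gg\log d$ labels per batch suffice to match the Bayes predictor.

**B. A noiseless linear classifier.** Let $x\sim\mathcal N(0,I)$ and $y=\arg\max_c(U^\top x)_c$. Assume that $U$ has orthonormal columns and entries of magnitude at most $(d\log^2C)^{-1/4}$, and that its rows are reshuffled according to (1). The features are now dependent given the class. Unlabeled examples carry no information about the path, so the benchmark may be given any number of them.

Let $\mu_C$ be the expected maximum of $C$ independent standard Gaussians, and take $V=\mu_CU$. Then
$$\tau=\log C-\mathbb E\big[\mu_C(U^\top x)_y-\mu_C^2/2\big]=\log C-\mu_C^2/2 .$$
We use the classical estimates $\mu_C^2\le2\log C$ and $\mu_C^2=2\log C-\log\log C+O(1)$. The first gives $\Delta^2r=256db^4=O(1)$. For large $d$ and arbitrary plans, Theorem 3 with $p=1$ now gives
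$$\mathcal R\le d/l+\log\log C+O(1).$$
For comparison, uniform guessing has cross-entropy $\log C$.

### 4.2 A Faster Rate for Small Dictionaries

When $J$ is small, the term $1/\log m$ can be removed by a fixed-share step [8].

**Proposition 1.** *Run Algorithm 1 with $p=1$. After each transport, replace $S_{ik}$ by $(S_{ik}+\varepsilon_m)/(1+J\varepsilon_m)$. In the setting of Section 2.1, with on average $\kappa$ intermediate rows per plan,*
$$\mathcal R\le\frac{3(J+1)d\log m}{ml}+\frac\kappa l+\Delta^2r .$$

**Proof of Proposition 1.** Let $0\le M_{ij}\le1$, and consider a diffuse row in (3). If $z\le1/m$, then $h(z)\le\varepsilon_m$. If $z\ge1/m$, then $h(z)\le\frac m{m-1}z\log m$, because $h(z)/z$ is decreasing. In this second case,
$$e^{h(z)}\le1+(e-1)h(z)\le1+2z\log m .$$
Jensen's inequality and $T_{ij}\le1/m$ therefore give
$$\Gamma_i\le\log\sum_jT_{ij}M_{ij}e^{h(B_{ij})}\le\varepsilon_m+\log\Big(\sum_jT_{ij}M_{ij}+\varepsilon_m\Big).$$
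For the other rows, use $\Gamma_i\le\log\sum_jT_{ij}M_{ij}+s_i$. A plan with $\kappa_t$ intermediate rows thus satisfies
$$\mathbb E_\pi\prod_iM_{i\pi(i)}\le e^{\kappa_t+d\varepsilon_m}\prod_i\Big(\sum_jT_{ij}M_{ij}+\varepsilon_m\Big).\tag{12}$$

For $p=1$, the invariant (5) is equivalent to $u(\xi)\le c\prod_iS_{i\xi(i)}$. After a transport, the new value of $u(\xi)$ is at most $c\,\mathbb E_\pi\prod_i(SP)_{\pi(i),\xi(i)}$. By (12), the smoothed matrix satisfies the invariant with $c$ multiplied by $e^{\kappa_t+d\varepsilon_m}(1+J\varepsilon_m)^d$. The rest of the proof of Theorem 3 is unchanged. ∎

## 5. Related Works

The first related line is model reuse under distribution change. The transport step comes from [2], and its repeated use with marginal encodings comes from [1]. Neither work compares the result with an optimal learner. Gradual domain adaptation [12, 13] bounds the error of self-training along a path of unlabeled domains. Its data and its benchmark differ from ours.

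The second line is learning and filtering over permutations. Belief matrices updated by mixing and reweighting are classical in identity management [14, 15], so for $p=1$ we claim the guarantee and not the algorithm. Helmbold and Warmuth [9] use exponential weights and Sinkhorn balancing to compete with permutations under linear losses. Boyen and Koller [16] bound the error of a factored filter in terms of a mixing rate and a one-step projection error. Rebeschini and van Handel [17] obtain bounds uniform in time and dimension under weak local interaction. Our argument uses no contraction, and it allows the long-range dependence that a permutation creates. It controls average predictive risk rather than the posterior itself.

The third line concerns a single random permutation. Greenshtein and Ritov [18], Han and Niles-Weed [19], and Liang and Han [20] compare a uniformly permuted model with an independent one. The relation between Gibbs permutations and entropic transport is studied in [21, 22]. Theorem 1 treats products of arbitrarily many nonuniform permutations, interleaved with drift and observations.

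For the uniform plan, inequality (2) was studied by Carlen, Lieb and Loss [23] and by Samorodnitsky [24]. Bristiel and Caputo [25] determined its sharp form. Theorem 2 gives the corresponding exponent for general plans, up to a small additive loss per row. Its proof combines the permanent bound of [3, 4], the random-order method of [5–7] (see also [26]), and the duality between entropy and Brascamp–Lieb inequalities [27].

## 6. Conclusion

For conditionally independent features with small weights and known drift, a chain of entropic transports with a simple label update tracks a Gibbs-reshuffled distribution essentially as well as exact Bayesian inference. This holds for all plans when $l\gg d$. For decided or diffuse plans with $m\to\infty$, it holds when $l\gg d\log m/m$. The excess risk does not grow with the horizon.

The guarantees are averages over the stream, and the benchmark in Theorem 1 does not use the joint distribution of unlabeled features. It remains open to exploit that information optimally, to close the logarithmic gap between Theorems 1 and 4, and to decide whether the term $1/\log m$ is needed for large dictionaries.
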